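# How Fast Can Stochastic Gradient Descent Climb?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise can carry stochastic gradient descent (SGD) uphill. We determine the worst-case exponent of this ascent. Assume that the gradient estimates are unbiased and bounded, and that the loss has bounded derivatives of orders $2$ through $k$. In any fixed dimension, the long-run ascent per step at a small learning rate $\eta$ is at most $\eta^{3-2/k-\varepsilon}$, for every $\varepsilon>0$. A two-dimensional landscape, tuned to $\eta$ and with additive noise, attains order $\eta^{3-2/k}$. The classical descent lemma gives the exponent for $k=2$. If constants may not depend on the dimension and the noise may depend on the weights, the exponent is $7/3$ for every $k\ge3$. For learning rates of order $t^{-\gamma}$, the loss converges (possibly to $-\infty$) whenever $k/(3k-2)<\gamma\le1$. For $0<\gamma<k/(3k-2)$, an example with time- and weight-dependent noise sends it to $+\infty$. The upper bounds assume neither convexity, nondegeneracy nor analyticity.

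## Introduction

In *A Perturbative Analysis of Stochastic Gradient Descent*, Tenka expands SGD's trajectory in the learning rate and finds an "entropic force" that need not be the gradient of anything. On his HELIX landscape the expansion predicts perpetual motion along a valley at a speed of order $\eta^2$ per step. If the valley is tilted slightly, it predicts that SGD climbs, gaining loss of order $\eta^3$ per step.

That computation is local and needs a well-behaved valley. It leaves open how strong the force can be on a general landscape, whose valleys may branch, pinch or flatten. The standard descent lemma allows an ascent of order $\eta^2$ per step, a factor $1/\eta$ more than HELIX achieves. We show that **smoothness determines where in this gap the truth lies**.

| Landscapes | Exponent of worst-case ascent per step |
|---|---|
| bounded Hessian | $2$ (classical) |
| $k$ bounded derivatives, fixed dimension $d\ge2$ | $3-2/k$ |
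| $k\ge3$ bounded derivatives, unrestricted dimension | $7/3$ |

So in fixed dimension HELIX has the extremal exponent in the limit of infinite smoothness.

A proof faces three obstacles. *First*, the $\eta^2$ term of the descent lemma is really present at each step. It cancels against the restoring force of a valley's walls, but only over many steps. *Second*, on a degenerate landscape this cancellation has no single timescale, and there is no manifold of minima to expand around. *Third*, the noise may be anisotropic and may vary with the weights, so there is no Gibbs measure to compare against.

We replace the loss by its Taylor polynomial on balls of radius $\eta^{1/k}$. A polynomial has many *approximate symmetries*: Lipschitz vector fields along which it barely changes. Testing the update rule against these fields shows that SGD gains at most about $\eta$ in loss per ball, however degenerate the polynomial. Paying that price once per ball gives the exponent $3-2/k$.

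## Paradigmatic example

### Notation and assumptions, I

Fix an integer $k\ge2$. A loss $l:\mathbb R^d\to\mathbb R$ is **$k$-smooth** if it is $C^k$ and $\|\nabla^jl\|\le1$ everywhere for $2\le j\le k$, in operator norm. SGD iterates

$$\theta_{t+1}=\theta_t-\eta_t\hat g_t,\qquad \mathbb E[\hat g_t\mid\text{past}]=\nabla l(\theta_t),\qquad |\hat g_t|\le1 .$$

We call such estimates $\hat g_t$ **admissible**. Their law may depend on the whole past. Bounds other than $1$ are handled by rescaling. The learning rate is a constant $\eta$ unless we say otherwise.

Our baseline is the usual descent lemma (e.g. Ghadimi and Lan 2013).

**Prop 0.** *If $l$ is $2$-smooth, then $\mathbb E[l(\theta_T)-l(\theta_0)]\le\eta^2T/2$.*

### Three sine waves make a motor

**Prop 1.** *There are $c,C>0$ such that, for each $k\ge2$ and all small $\eta$, some $k$-smooth $l:\mathbb R^2\to\mathbb R$ with admissible i.i.d. additive noise satisfies, for all $T$,*

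$$\mathbb E[l(\theta_T)-l(\theta_0)]\ge c\,\eta^{3-2/k}T-C\eta,\qquad \mathbb E|\theta_T-\theta_0|\ge c\,\eta^{2-1/k}T-C\eta^{1/k}.$$

*Proof.* Let $W=\sin x+\sin y+\sin(x+y)$ and $U=-aW+a^4x$, for a small constant $a>0$. Put

$$\mathcal A_0=\partial_x^2+\partial_x\partial_y+\partial_y^2,\qquad \mathcal A=\mathcal A_0-\nabla U\cdot\nabla .$$

The operator $\mathcal A_0$ is invertible on trigonometric polynomials of mean zero. We build $\phi=x+a\phi_1+a^2\phi_2+a^3\phi_3$, with periodic $\phi_i$, so that $\mathcal A\phi$ is constant up to $O(a^4)$.

The order-$a$ terms cancel for $\phi_1=\cos x+\frac13\cos(x+y)$. The function $\Psi=-\nabla W\cdot\nabla\phi_1$ is odd, so we may solve $\mathcal A_0\phi_2=\Psi$, which cancels the order-$a^2$ terms. Choose $\phi_3$ so that the order-$a^3$ coefficient equals its mean, $\langle\nabla W\cdot\nabla\phi_2\rangle$.

To evaluate that mean, note that $\nabla^2W$ has trace $\mathcal A_0\psi$, where $\psi=\sin x+\sin y+\frac23\sin(x+y)$. The coefficients of $\sin x$, $\sin y$ and $\sin(x+y)$ in $\Psi$ are $\frac16$, $-\frac13$ and $0$. Integration by parts gives

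$$\langle\nabla W\cdot\nabla\phi_2\rangle=-\langle\psi\Psi\rangle=\tfrac1{12}.$$

So $\mathcal A\phi\ge a^3/20$ everywhere, once $a$ is small.

Now let $\lambda=\eta^{1/k}$ and

$$l(\theta)=\tfrac1{16}\lambda^kU(\theta/\lambda),\qquad \hat g_t=\nabla l(\theta_t)+\tfrac14(\epsilon_1+\epsilon_3,\ \epsilon_2+\epsilon_3),$$

with fresh independent signs $\epsilon_i$ at each step. For small $a$, the loss is $k$-smooth and the estimates are admissible. The points $\theta_t/\lambda$ follow an Euler scheme for $\mathcal A$ with step $h=\eta^{2-2/k}/16$. By Taylor's theorem, each step raises the expectation of $\phi(\theta_t/\lambda)$ by at least $ha^3/20-O(h^{3/2})$. Both $\phi-x$ and $U-a^4x$ are bounded, and the claims follow. ∎

The per-sample losses here are $l$ plus one of finitely many linear functions, so they are as smooth as $l$. Unlike in HELIX, the noise covariance is constant.

## Pathwise theory of SGD

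### Notation and assumptions, II

Our upper bounds use only one property of the noise. Call $s(a,b)=\sum_{a\le t<b}\eta_t$ the **duration** of the index interval $[a,b]$.

**Definition 1.** A finite sequence $\theta_{t+1}=\theta_t-\eta_t\nabla l(\theta_t)+e_t$ is a **$\tau$-path** for $l$ if $0<\eta_t\le\tau$ and

$$\Big|\sum_{a\le t<b}e_t\Big|^2\le\tau\,s(a,b)\qquad\text{whenever } s(a,b)\le1/\tau .$$

It is **short** if its total duration is at most $1/\tau$. ◇

One may think of $\tau$ as a temperature. With high probability, SGD is a $\tau$-path for $\tau$ slightly larger than $\eta$.

### Main result

**Theorem 1.** *Fix $k\ge2$, $d\ge1$ and $\varepsilon>0$. There are $\eta_0,c>0$ such that the following hold for $\eta\le\eta_0$, every $k$-smooth $l$ on $\mathbb R^d$, and all admissible estimates. If $T\le\exp(\eta^{-c})$, then with probability at least $1-\exp(-\eta^{-c})$, for all $0\le a<b\le T$,*

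$$l(\theta_b)-l(\theta_a)+\eta^{\varepsilon}\,\frac{|\theta_b-\theta_a|^2}{\eta\,(b-a)}\ \le\ \eta^{1-\varepsilon}+\eta^{3-2/k-\varepsilon}(b-a).\tag{1}$$

*Moreover, for every $T$,*

$$\mathbb E[l(\theta_T)-l(\theta_0)]\le\eta^{1-\varepsilon}+\eta^{3-2/k-\varepsilon}T.\tag{2}$$

Prop 1 shows that $3-2/k$ cannot be increased when $d\ge2$. The next theorem describes what survives in high dimension.

**Theorem 2.**

*(a) For $k=3$, Theorem 1 holds with $\eta_0$ and $c$ independent of $d$.*

*(b) There are $c,C>0$ such that, for all small $\eta$ and every $T$, some loss on $\mathbb R^T$ that is $k$-smooth for every $k$, with admissible weight-dependent noise, satisfies*

$$\mathbb E[l(\theta_T)-l(\theta_0)]\ge c\,\eta^{7/3}T-C\eta .$$

**Remark 1.** Behind (1) is a deterministic inequality for $\tau$-paths, Prop 4 below. It therefore covers correlated noise too. Let $l$ be the mean of $N$ losses whose gradients are bounded by $1$ and $1$-Lipschitz, and visit them once per epoch in any order. Over $n$ steps the errors $e_t$ sum to at most $2\eta^2Nn+4\eta\min(n,N)$ in norm. So multi-epoch SGD is always a $36\eta N$-path. ◇

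**Remark 2.** For $k\ge4$ our proof gives no usable value of $\eta_0$. Theorem 2(b) shows that its dependence on $d$ cannot be removed. ◇

## Consequences of the theory

### Noise moves SGD slowly along any set of minima

**Corollary 1.** *In the setting of Theorem 1, start at a global minimizer. On the event (1), for all $n\le T$,*

$$|\theta_n-\theta_0|\le\eta^{-\varepsilon}\big(\eta\sqrt n+\eta^{2-1/k}n\big).$$

The first term is diffusion, and the second bounds the entropic drift. So noise needs roughly $\eta^{-2+1/k}$ steps to move the weights a unit distance, whatever the geometry of the minima.

### Averaged gradients decay faster than $T^{-1/4}$

**Corollary 2.** *Fix $k,d,\varepsilon$, and let $l$ be $k$-smooth with $l(\theta_0)-\inf l\le1$. Run $T$ steps with admissible estimates and $\eta=T^{-k/(3k-2)}$. Cut the run into windows of $\lceil\eta^{-2+2/k}\rceil$ steps, dropping any remainder, and let $\bar g_i$ average $\nabla l(\theta_t)$ over window $i$. With probability tending to $1$, the root mean square of the $|\bar g_i|$ is at most $T^{-(k-1)/(3k-2)+\varepsilon}$.*

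The exponents are $1/4,\ 2/7,\ 3/10,\dots$, tending to $1/3$. The corollary concerns averaged gradients, not the gradient at a single point.

### Smoothness relaxes square-summability

With a Lipschitz gradient, the classical condition for convergence of the loss is $\sum\eta_t^2<\infty$ (Bertsekas and Tsitsiklis 2000). For power-law schedules, the right power is $3-2/k$.

**Theorem 3.** *Let $\eta_t=(t+t_0)^{-\gamma}$ with $t_0\ge1$.*

*(a) Suppose $k/(3k-2)<\gamma\le1$. For every $k$-smooth $l$ and all admissible estimates, $l(\theta_t)$ almost surely converges to a limit in $[-\infty,\infty)$.*

*(b) Suppose $0<\gamma<k/(3k-2)$. There is a coercive $k$-smooth $l:\mathbb R\to\mathbb R$ with the following property. For all large $t_0$, some initialization and some admissible estimates, depending on $t$ and $\theta_t$, make $l(\theta_t)\to+\infty$ with probability at least $1/2$.*

Part (a) does not assume that the iterates stay bounded. If $l$ is $k$-smooth for all $k$, it covers every $\gamma\in(1/3,1]$. We leave the endpoint $\gamma=k/(3k-2)$ open.

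## Discussion

### Related work

For $k=2$, inequality (1) is a form of the "improve or localize" principle of Jin et al. (2021). Fang, Lin and Zhang (2019) analyzed SGD under a Lipschitz Hessian through local quadratic models and obtained the rate $T^{-2/7}$. Theorem 2(a) is a pathwise relative of their result, and its exponent corresponds to their rate. Quadratic models can be solved explicitly, whereas higher-degree models cannot. We know of no earlier bound that passes the exponent $7/3$ for general $k$-smooth losses.

Near a nondegenerate manifold of minima, the slow drift is understood through the limit theorem of Katzenberger (1991); see Li, Wang and Arora (2022) and Shalova, Schlichting and Peletier (2024). These works identify the drift, while we bound it without their geometric hypotheses. For bounded iterates, the ODE method gives convergence of the loss under very slow decay, provided the critical values have empty interior (Benaïm 1999). Sard's theorem guarantees this when $k\ge d$. The threshold in Theorem 3 does not involve $d$.

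Several of our tools are borrowed. Taylor approximation at the scale $\eta^{1/k}$ follows Yomdin (1983). Lipschitz stratifications are due to Mostowski (1985), and derivative estimates like Lemma 1(a) appear in Parusiński (1994). Lai and Song (2025) used these stratifications to bound the diameter of deterministic subgradient sequences of definable functions; see also Chzhen and Schechtman (2026). Lemma 2 is the subdivision argument of Young (1936) at its critical exponent. Our examples are Brownian motors (Reimann 2002), and the one in Theorem 3(b) uses the mechanism of Büttiker (1987). Ziyin et al. (2022) showed that SGD can settle at local maxima, an effect that Theorem 2(b) exploits.

### Conclusion

The ascent that Tenka found perturbatively obeys a non-perturbative speed limit. In fixed dimension, each additional derivative of the loss improves that limit by a definite power of the learning rate. In unrestricted dimension the improvement stops at the third derivative.

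## References

Benaïm, M. 1999. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Bertsekas, D.; and Tsitsiklis, J. 2000. Gradient convergence in gradient methods with errors. *SIAM J. Optimization*.

Büttiker, M. 1987. Transport as a consequence of state-dependent diffusion. *Z. Physik B*.

Chzhen, E.; and Schechtman, S. 2026. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

Fang, C.; Lin, Z.; and Zhang, T. 2019. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*.

Ghadimi, S.; and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optimization*.

Halupczok, I.; and Yin, Y. 2018. Lipschitz stratifications in power-bounded o-minimal fields. *JEMS*. arXiv:1509.02376.

Jin, C.; Netrapalli, P.; Ge, R.; Kakade, S.; and Jordan, M. 2021. On nonconvex optimization for machine learning. *JACM*.

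Katzenberger, G. 1991. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probability*.

Lai, L.; and Song, M. 2025. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

Li, Z.; Wang, T.; and Arora, S. 2022. What happens after SGD reaches zero loss? *ICLR*.

Mostowski, T. 1985. Lipschitz equisingularity. *Dissertationes Math.*

Nguyen, N.; and Valette, G. 2016. Lipschitz stratifications in o-minimal structures. *Ann. Sci. ENS*.

Parusiński, A. 1988. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier*.

Parusiński, A. 1994. Lipschitz stratification of subanalytic sets. *Ann. Sci. ENS*.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probability*.

Reimann, P. 2002. Brownian motors. *Physics Reports*.

Shalova, A.; Schlichting, A.; and Peletier, M. 2024. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.

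Tenka, S. A perturbative analysis of stochastic gradient descent. Manuscript.

Yomdin, Y. 1983. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*

Young, L. C. 1936. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*

Ziyin, L.; Li, B.; Simon, J.; and Ueda, M. 2022. SGD can converge to local maxima. *ICLR*.

## Organization of the appendix

We first construct approximate symmetries of polynomials. We use them to prove an energy inequality on polynomial landscapes, and we treat quadratics separately to avoid dependence on dimension. We then pass to smooth landscapes and prove the theorems and corollaries.

## Mathematics of the theory

### Assumptions and definitions

Throughout, $\tau$ is small and $L=\log(1/\tau)$. Constants $c,C>0$ may change from line to line. In the results on polynomials, they and the required smallness of $\tau$ depend only on the dimension, the degree and $\varepsilon$.

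Besides standard properties of semialgebraic families, we use one result from geometry.

**Fact (uniform Lipschitz stratification).** *Consider a semialgebraic family of compact $n$-dimensional sets $X$ in a fixed ball. There are a constant $C$ and a semialgebraic family of closed filtrations*

$$\varnothing=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^n=X$$

*with the following properties. Each stratum $X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. If $X^{j-1}\subseteq Y\subseteq X^j$ and $Y$ is compact, then every vector field on $Y$ that is tangent to the strata, $M$-Lipschitz and bounded by $M'$ extends to a tangent $C(M+M')$-Lipschitz field on $X^j$.*

Halupczok and Yin (2018, Theorem 1.3.5) give filtrations satisfying Mostowski's conditions with uniform constants; see also Nguyen and Valette (2016). Those conditions yield the extension property by Parusiński (1988, Proposition 1.5).

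### A key lemma on approximate symmetries

Identify the cube $Q=[-1,1]^n$ with $Q\times\{0\}\subset\mathbb R^{n+1}$.

**Lemma 1.** *For every polynomial $F$ of degree at most $m$ on $\mathbb R^n$, there is a filtration $(X^j)$ in $\mathbb R^{n+1}$ as above, with $Q\subseteq X^n$, such that the following hold with $C=C(m,n)$. Let $\omega\in X^j\setminus X^{j-1}$, let $0<R\le\operatorname{dist}(\omega,X^{j-1})$, and let $P$ project orthogonally onto the tangent space at $\omega$.*

*(a) If $Pu=u$ and $|u|\le1$, there is a $(C/R)$-Lipschitz field $V$ on $X^n$ with $V(\omega)=u$. On $Q$ it takes values in $\mathbb R^n$ and satisfies*
$$|V\cdot\nabla F|\le C|F|/R .$$

*(b) If $P\nu=0$, $|\nu|\le1$ and $\rho\le R/2$, then $\nu\cdot(X^j\cap B(\omega,\rho))$ is a union of at most $C$ intervals, possibly points, of total length at most $C\rho^2/R$.*

*Proof.* The claims are unchanged by scaling $F$, so assume its coefficients lie in $[-1,1]$. Apply the Fact to the union of $Q$ and the graph of $F$ over $Q$. The corners of $Q$ lie in $X^0$, so $X^0\ne\varnothing$. The case $j=0$ is immediate, so let $j\ge1$.

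(a) Set $V=0$ on $X^{j-1}$ and $V(\omega)=u$. Extend successively to $X^j,\dots,X^n$. This gives a $(C/R)$-Lipschitz field tangent to the strata.

Suppose $F(z)\neq0$. Near $(z,0)$ the set $X^n$ lies in the hyperplane, and near $(z,F(z))$ it lies in the graph. Hence $V(z,0)=(v,0)$ and $V(z,F(z))=(v',v'\cdot\nabla F(z))$ for some $v,v'$. The two points are $|F(z)|$ apart, so $|v-v'|$ and $|v'\cdot\nabla F(z)|$ are at most $C|F(z)|/R$. Since $\nabla F$ is bounded, the estimate follows. Continuity extends it to all of $Q$. If $F\equiv0$ it is trivial.

(b) Apply (a) to an orthonormal basis of the tangent space at $\omega$. It shows that the tangent projection $P'$ at any point of $X^j\cap B(\omega,\rho)$ satisfies $\|P'-P\|\le C\rho/R$. Thus $|P'\nu|\le C\rho/R$.

The image in (b) belongs to a fixed semialgebraic family, so it has boundedly many components. Choose a semialgebraic section $t\mapsto\gamma(t)\in X^j\cap B(\omega,\rho)$ over the image, with $\nu\cdot\gamma(t)=t$. Each coordinate of $\gamma$ has boundedly many monotone $C^1$ pieces, so $\int|\gamma'|\le C\rho$. On the other hand, $1=\nu\cdot\gamma'\le C(\rho/R)|\gamma'|$. Integrating gives the claim. ∎

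### From symmetries to an energy inequality

In this subsection, $q$ is a polynomial of degree at most $m$ on $\mathbb R^d$, with $|\nabla q|\le3$ on the unit ball. We consider a short $\tau$-path for $q$ inside that ball. Its steps satisfy

$$|\theta_{t+1}-\theta_t|\le4\sqrt{\tau\eta_t}\le4\tau .$$

The first lemma tests the update rule against a vector field.

**Lemma 2.** *Let $[a,b]$ have duration $s$. Suppose $A\ge\tau$ and $|\theta_{b'}-\theta_{a'}|^2\le A\,s(a',b')$ on all its subintervals. Then for every Lipschitz field $v$,*

$$\Big|\sum_{a\le t<b}\eta_t\,v(\theta_t)\cdot\nabla q(\theta_t)+v(\theta_a)\cdot(\theta_b-\theta_a)\Big|\le|v(\theta_a)|\sqrt{\tau s}+CL\operatorname{Lip}(v)\,As .$$

*Proof.* Let $Z(a,b)=\sum_{a\le t<b}\eta_t(v(\theta_t)-v(\theta_a))\cdot\nabla q(\theta_t)$. The expression inside the absolute value is $Z(a,b)+v(\theta_a)\cdot\sum e_t$, so it suffices to bound $Z$.

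On any subinterval of duration $s'$, the update rule gives $|\sum\eta_t\nabla q(\theta_t)|\le2\sqrt{As'}$. So for $a\le i\le b$,

$$|Z(a,b)-Z(a,i)-Z(i,b)|\le2\operatorname{Lip}(v)As .$$

Split the interval into a single step and two pieces of duration at most $s/2$. A single step has $Z=0$. Repeat on the pieces. Each round costs at most $4\operatorname{Lip}(v)As$ in total.

After $CL$ rounds, every remaining piece has duration $s'\le\tau\le A$. On such a piece, $|Z|\le3\operatorname{Lip}(v)s'\sqrt{As'}\le3\operatorname{Lip}(v)As'$. Sum over the pieces. ∎

The next lemma says that a path in a thin band of loss values moves at most diffusively.

**Lemma 3.** *There is $K=L^C$ with the following property. If $\Delta\ge\tau$ and $|q(\theta_t)-E|\le\Delta$ on an interval of duration $s$, then the path has diameter at most $K\sqrt{\Delta s}$ on that interval.*

*Proof.* Apply Lemma 1 to $F=q-E$, with $n=d$. Fix a small constant $c$, and let $\Lambda=C_1L$ for a large constant $C_1$. Put $K_{n+1}=\Lambda$ and $K_j=8\Lambda K_{j+1}/c$. We prove the following by downward induction on $j$.

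> $(H_j)$ If a subinterval has diameter $\rho$ and duration $s$, and stays at distance at least $\Lambda\rho$ from $X^{j-1}$, then $\rho\le K_j\sqrt{\Delta s}$.

$(H_{n+1})$ holds because the path lies in $X^n$. The lemma is $(H_0)$.

Assume $(H_{j+1})$, and take a counterexample $[a,b]$ to $(H_j)$ with the fewest steps. By minimality, $\rho=|\theta_b-\theta_a|$ and every proper subinterval obeys the bound. Adding one step, we see that Lemma 2 applies with $A=4K_j^2\Delta$. Each step has length at most $4\rho/K_j\le c\rho/(4\Lambda)$.

*Case 1: some $\theta_t$ is at distance at least $c\rho$ from $X^j$.* Grow an interval around $t$ until its diameter lies between $c\rho/(4\Lambda)$ and $c\rho/(2\Lambda)$. It stays at distance at least $c\rho/2$ from $X^j$. Then $(H_{j+1})$ gives $c\rho/(4\Lambda)\le K_{j+1}\sqrt{\Delta s}$, a contradiction.

*Case 2: every $\theta_t$ is within $c\rho$ of $X^j$.* Let $\omega\in X^j$ be nearest to $\theta_a$, and take $R=\Lambda\rho/2$. Let $\nu$ be a unit normal at $\omega$. By Lemma 1(b), the numbers $\nu\cdot\theta_t$ lie within $c\rho$ of at most $C$ intervals of total length $C\rho/\Lambda$. Consecutive numbers differ by at most $c\rho$. Therefore

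$$|\nu\cdot(\theta_b-\theta_a)|\le C(c+1/\Lambda)\rho\le\rho/2 .$$

So some unit tangent vector $u$ has $u\cdot(\theta_b-\theta_a)\ge\sqrt3\rho/2$. Its field $V$ from Lemma 1(a) satisfies $|V(\theta_a)-u|\le C/\Lambda$. Along the path, $|V\cdot\nabla q|\le C\Delta/R$. Lemma 2 and the inequality $K_j^2\Delta s<\rho^2$ now give

$$\frac\rho2\le\frac{C\Delta s}R+2\sqrt{\tau s}+\frac{CLK_j^2\Delta s}{R}\le\frac{2\rho}{K_j}+\frac{CL\rho}{\Lambda}.$$

This is false for large $C_1$. ∎

Enlarge $K$ so that it dominates $CL$. On an interval as in Lemma 3, the last term in Lemma 2 is then at most $K^3\operatorname{Lip}(v)\Delta s$.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. For small $\tau$, we have $q(\theta_b)\le q(\theta_a)+\tau^{1-\varepsilon}$ whenever $a<b$.*

*Proof.* Call an interval a *climb* if $q$ is smallest at its first index and largest at its last. Its *height* is the difference of these values. If the lemma fails, some climb has height above $\tau^{1-\varepsilon}$.

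**Step 1: choose an extremal climb.** Let $p=6/\varepsilon$. Among climbs of height at least $\tau$, choose one maximizing $\text{height}^p/\text{duration}$. Write $\Delta$ for its height and $S$ for its duration. All competing climbs have durations in $[\tau/100,1/\tau]$. Hence $\Delta^p\ge\tau^{(1-\varepsilon)p+3}$, which means $\Delta\ge\tau^{1-\varepsilon/2}$.

Restrict to this climb and index it from $0$. Rescale by

$$r=2K\sqrt{\Delta S},\qquad z_t=(x_t,y_t)=\Big(\frac{\theta_t-\theta_0}r,\ \frac{q(\theta_t)-q(\theta_0)}\Delta\Big).$$

Measure heights in $y$, and durations by $\sigma=\Delta s/r^2$. The whole climb has height $1$ and $\sigma=1/(4K^2)$. By Lemma 3, it lies in the cube $[-1,1]^{d+1}$.

Call a number *moderate* if it is at least $L^{-C}$ for a constant $C$. One step moves $z$ by at most $C\sqrt{\tau/\Delta}\le C\tau^{\varepsilon/4}$, which is negligible next to any moderate number. For moderate $h$ we have two further facts.

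- By Lemma 3, an interval on which $y$ varies by at most $h$ has $x$-diameter at most $K\sqrt{h\sigma}\le\sqrt h/2$.
- By extremality, a sub-climb of height at least $h$ has $\sigma\ge h^p/(4K^2)$.

**Step 2: test against a frozen field.** Apply Lemma 1, with $n=d+1$, to

$$F(x,y)=q(\theta_0+rx)-q(\theta_0)-\Delta y .$$

Given a field $V$ from Lemma 1(a) and a height $y^\circ$, write $V((\theta-\theta_0)/r,\,y^\circ)=(v(\theta),w(\theta))$, with $w$ scalar. Then $\operatorname{Lip}(v)\le C/(Rr)$, and

$$|r\,v(\theta_t)\cdot\nabla q(\theta_t)-\Delta\,w(\theta_t)|\le C\Delta|y_t-y^\circ|/R .$$

Suppose $|y_t-y^\circ|\le h$ and $w(\theta_t)\ge w_0$ on $[a,b]$, with $h$ moderate. Lemma 2, divided by $r$, gives

$$\big(w_0-CK^3h/R\big)\,\sigma+v(\theta_a)\cdot(x_b-x_a)\le|v(\theta_a)|\sqrt{\tau\sigma/\Delta}.\tag{3}$$

**Step 3: induct on the strata.** We claim that for each $j=0,\dots,n+1$, some sub-climb of moderate height stays a moderate distance from $X^{j-1}$. This is trivial for $j=0$. It is impossible for $j=n+1$, because the path lies in $X^n$. So the induction step will finish the proof.

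Let $I$ be a sub-climb of height at least $h$ that stays at distance at least $2R$ from $X^{j-1}$, with $h,R\le1$ moderate. Choose moderate numbers

$$h'\gg\zeta\gg\delta\gg\rho .$$

Each is a high enough power of $1/L$, given $h,R,K$ and the numbers before it.

A *launch* is the first index of a sub-climb of $I$ whose height lies in $[\rho^2/100,\rho^2/50]$. Such a sub-climb has diameter at most $\rho/2$. If some launch is at distance at least $\rho$ from $X^j$, the claim for $j+1$ follows. So assume that **every launch is within $\rho$ of $X^j$**. We will reach a contradiction.

We use last-exit times. Take a climb and a level $Y$ in the lower half of its range, and consider the last index of the climb at which $y\le Y$. There $y$ is within one step of $Y$. Afterwards $y$ stays above $Y$. So this index starts sub-climbs of every moderate height up to a quarter of the original height, up to one step's error.

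Apply this in $I$ to levels spaced $3\delta$ apart. We obtain at least $h/(6\delta)$ non-overlapping sub-climbs with heights in $[\delta,2\delta]$. One of them, $J$, has $\sigma\le6\delta/(4K^2h)$. Its diameter is therefore at most $D\delta$, where $D=4/\sqrt h$. Let $a$ be its first index, which is a launch.

Let $\omega\in X^j$ be nearest to $z_a$, so that $\operatorname{dist}(\omega,X^{j-1})\ge R$. Decompose the unit vector in the $y$ direction at $\omega$:

$$\mathbf e_y=u+\nu,\qquad u=P\mathbf e_y,\qquad \alpha=|u| .$$

The $y$-component of $u$ is $\alpha^2$. Also $|\nu|^2=1-\alpha^2$, and the $x$-components satisfy $u_x=-\nu_x$. Let $V$ be the field for $u$, frozen at $y^\circ=y_a$.

**Step 4: $|\nu|\ge\zeta$.** Suppose not. Then $\alpha^2\ge3/4$ and $|v(\theta_a)|\le\zeta+C\rho/R\le2\zeta$. Take the sub-climb of $I$ that starts at $a$ and has height in $[h',2h']$. Its diameter is at most $2\sqrt{h'}$, so $w\ge2/3$ along it. Inequality (3) gives

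$$\sigma/2\le2\zeta\big(K\sqrt{2h'\sigma}+\sqrt{\tau\sigma/\Delta}\big).$$

Thus $\sigma\le C\zeta^2K^2h'$. This contradicts $\sigma\ge h'^p/(4K^2)$, by the choice of $\zeta$.

**Step 5: the path moves against the force.** By Lemma 1(b), the set $\nu\cdot(X^j\cap B(\omega,2D\delta))$ consists of at most $C$ intervals, of total length at most $CD^2\delta^2/R$. Take more than $C$ equally spaced levels in the lower half of $J$. Their last-exit indices in $J$ are launches, so each is within $\rho$ of $X^j$. Two of them, $a'<b'$, have nearest points that project to the same interval. Hence

$$y_{b'}-y_{a'}\ge c\delta,\qquad|\nu\cdot(z_{b'}-z_{a'})|\le CD^2\delta^2/R .$$

First, $y_{b'}-y_{a'}=(u+\nu)\cdot(z_{b'}-z_{a'})$. Since $J$ has diameter at most $D\delta$, this forces $\alpha\ge c/(2D)$. Second,

$$u_x\cdot(x_{b'}-x_{a'})=|\nu|^2(y_{b'}-y_{a'})-\nu\cdot(z_{b'}-z_{a'})\ge c\zeta^2\delta-CD^2\delta^2/R .$$

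Along $J$, the frozen field is within $CD\delta/R$ of $u$. By the choice of $\delta$, inequality (3) on $[a',b']$ becomes

$$\tfrac12\alpha^2\sigma+\tfrac12c\zeta^2\delta\le2\sqrt{\tau\sigma/\Delta}.$$

The left side is at least $\alpha\zeta\sqrt{c\delta\sigma}$. So $c\alpha^2\zeta^2\delta\le4\tau/\Delta\le4\tau^{\varepsilon/2}$. But $c\alpha^2\zeta^2\delta$ is moderate, which is a contradiction for small $\tau$. ∎

**Prop 2.** *Fix $d,m,\varepsilon$. For small $\tau$, every path as in this subsection satisfies*

$$q(\theta_b)-q(\theta_a)+\frac{|\theta_b-\theta_a|^2}{K^2s(a,b)}\le2\tau^{1-\varepsilon}.$$

*Proof.* By Lemma 4, the values of $q$ on $[a,b]$ lie in an interval of length $\Delta=q(\theta_a)-q(\theta_b)+2\tau^{1-\varepsilon}$, and $\Delta\ge\tau$. Apply Lemma 3 and rearrange. ∎

### Quadratics in any dimension

**Prop 3.** *Let $q$ be quadratic with Hessian $H$, where $\|H\|\le1$. Every short $\tau$-path with a constant learning rate and duration $s=\eta n$ satisfies*

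$$q(\theta_n)-q(\theta_0)+\frac{|\theta_n-\theta_0|^2}{8s}\le CL^2\tau,$$

*with $C$ absolute.*

*Proof.* Both the path and $q$ split along the spectral subspaces $H\ge0$ and $H<0$, so we treat these separately. Let $A=I-\eta H$. Solve $w_{t+1}=Aw_t+e_t$, with $w_0=0$ in the first case and $w_n=0$ in the second. Then $\bar\theta=\theta-w$ is exact gradient descent. Let $w_*$ be the value of $w$ at the other endpoint.

In the first case, let $\Sigma_i$ be the sum of the last $i$ errors, so $|\Sigma_i|\le\sqrt{\tau\eta i}$. Summation by parts gives

$$w_*=A^{n-1}\Sigma_n+\sum_{1\le i<n}\eta HA^{i-1}\Sigma_i .$$

For $0\le\beta\le3/2$ we have $\|H^\beta A^{i-1}\|\le C\min\{1,(\eta i)^{-\beta}\}$. Therefore

$$|w_*|\le C\sqrt{\tau s},\qquad|w_*^\top Hw_*|\le CL^2\tau .$$

In the second case, $w_*=-\sum_{i<n}A^{-i-1}e_i$. Here $A^{-1}=I-\eta H'$, with $|H|/2\le H'\le|H|$, so the same bounds hold.

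Let $\mathcal D=\eta\sum_{t<n}|\nabla q(\bar\theta_t)|^2$. Gradient descent lowers $q$ by at least $\mathcal D/2$, and $|\bar\theta_n-\bar\theta_0|^2\le s\mathcal D$. Its gradient norm is nonincreasing in the first case and nondecreasing in the second. So at the endpoint carrying $w_*$, that norm is at most $\sqrt{\mathcal D/s}$. Expanding $q$ there gives

$$q(\theta_n)-q(\theta_0)\le-\mathcal D/2+C\sqrt{\mathcal D\tau}+CL^2\tau\le-\mathcal D/4+CL^2\tau .$$

Finally, $|\theta_n-\theta_0|^2\le2s\mathcal D+C\tau s$. Combine the two bounds. ∎

### From polynomials to smooth landscapes

**Prop 4.** *Fix $k,d,\varepsilon$, and let $\Gamma=\tau^{-\varepsilon}$ with $\tau$ small. Let $l$ be $k$-smooth. Every $\tau$-path for $l$ along which $|\nabla l|\le1$ satisfies*

$$l(\theta_b)-l(\theta_a)+\frac{|\theta_b-\theta_a|^2}{2\Gamma s}\le2\Gamma\tau+8\Gamma^3\tau^{2-2/k}s,\qquad s=s(a,b).$$

*For $k=3$ and a constant learning rate, the required smallness of $\tau$ does not depend on $d$.*

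*Proof.* Let $\lambda=\tau^{1/k}$. Cut $[a,b]$ into consecutive stretches. End a stretch as soon as it has moved a distance $\lambda$ from its first point, or has lasted a duration $\lambda^2/(4\tau)$. Each stretch stays within $2\lambda$ of its first point and lasts at most $\lambda^2/\tau$.

Let $q$ be the Taylor polynomial of degree $k-1$ at that first point. Then $|\nabla q|\le3$ on the unit ball around it. Along the stretch,

$$|l-q|\le2\tau,\qquad|\nabla l-\nabla q|\le2\tau/\lambda .$$

Over a duration $s'\le\lambda^2/\tau$, the gradient discrepancy sums to at most $2\tau s'/\lambda\le2\sqrt{\tau s'}$. So the stretch is a short $9\tau$-path for $q$.

Apply Prop 2 with $\varepsilon/2$, or Prop 3 in the dimension-free case. Write $\delta_il$, $\delta_i\theta$ and $s_i$ for the loss change, displacement and duration of stretch $i$. For small $\tau$,

$$\delta_il+\frac{|\delta_i\theta|^2}{\Gamma s_i}\le2\Gamma\tau .$$

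If the stretch ended by distance, the AM–GM inequality gives

$$2\Gamma\tau\le\frac{|\delta_i\theta|^2}{2\Gamma s_i}+\frac{2\Gamma^3\tau^2s_i}{\lambda^2}.$$

If it ended by duration, then $2\Gamma\tau\le8\Gamma\tau^2s_i/\lambda^2$. Only the last stretch can end in neither way. Sum over the stretches, and use $\sum|\delta_i\theta|^2/s_i\ge|\theta_b-\theta_a|^2/s$. ∎

### Proof of Theorems 1 and 2(a)

The errors $e_t=-\eta_t(\hat g_t-\nabla l(\theta_t))$ are martingale differences of norm at most $2\eta_t$. Suppose $\eta_t\le\eta$ on $[a,b]$. The Hilbert-space Azuma inequality (Pinelis 1994) gives

$$\mathbb P\Big(\Big|\sum_{a\le t<b}e_t\Big|^2>\tau\,s(a,b)\Big)\le2e^{-\tau/(8\eta)}.\tag{4}$$

Take $\tau=\eta^{1-\varepsilon'}$ with $\varepsilon'$ small compared with $\varepsilon$, and let $c=\varepsilon'/2$. A union bound over at most $T^2$ intervals shows that the run is a $\tau$-path with the stated probability. Prop 4, applied with $\varepsilon'$, gives (1).

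For (2), apply (1) with $\varepsilon/2$ on blocks of $\lceil\eta^{-2}\rceil$ steps. There are at most $1+\eta^2T$ blocks. One step changes $l$ by at most $2\eta$, so the exceptional events contribute negligibly.

For $k=3$, no constant used here depends on $d$. ∎

### Proof of Theorem 2(b)

Let $\lambda^3=\eta/16$ and

$$l(\theta)=\sum_{i=1}^T(\sin\theta_i-\theta_i\cos\lambda).$$

This loss is $k$-smooth for every $k$. Each coordinate has a local minimum at $-\lambda$ and a local maximum at $\lambda$. Start every coordinate at $-\lambda$. We apply noise only to the first coordinate that has not yet reached $\lambda$. The others sit at critical points and do not move.

Write the active coordinate as $\lambda X$, and put $h=\eta\lambda$. The gradient step sends $X$ to

$$X'=X+hb(X),\qquad b(X)=(\cos\lambda-\cos\lambda X)/\lambda^2 .$$

We have $b\ge-\frac12$ everywhere, $b\le0$ on $[-1,1]$, and $b\ge1$ on $[-3,-2]$ for small $\lambda$.

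If $X\ge-2$, add $\pm\min\{2\sqrt h,\,1-X'\}$ to $X'$, with a fair sign. Otherwise add nothing. This corresponds to gradient noise of size at most $1/2$, so the estimates are admissible. It keeps $X$ in $[-3,1]$.

Call a step *clipped* if it uses the amplitude $1-X'$. An unclipped step raises $e^X$ by at least $ch$ in expectation. A clipped step lowers it by at most $Ch$ in expectation, and lands exactly on $X=1$ with probability at least $1/2$. So a coordinate has at most two clipped steps on average. Since $e^X\le e$, optional stopping shows that it reaches $1$ in at most $C/h$ steps on average.

These waiting times are i.i.d. By Wald's identity, at least $chT-1$ coordinates finish by time $T$, in expectation. Each finished coordinate adds $2(\sin\lambda-\lambda\cos\lambda)\ge\lambda^3/2$ to the loss. The active coordinate's contribution is never below its initial value. Since $\lambda^3h$ has order $\eta^{7/3}$, the claim follows. ∎

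### Proof of Theorem 3

(a) Consider the blocks $2^i\le t\le2^{i+1}$, and let $\tau_i=2^{-i\gamma(1-\varepsilon)}$. By (4) and Borel–Cantelli, almost surely all but finitely many blocks are $\tau_i$-paths. By Prop 4, the loss rises between any two times of such a block by at most

$$r_i=C\tau_i^{1-\varepsilon}+C\tau_i^{2-2/k-3\varepsilon}\,2^{i(1-\gamma)} .$$

Since $\gamma(3-2/k)>1$, the series $\sum r_i$ converges for small $\varepsilon$. Hence $\sup_{b\ge a}(l(\theta_b)-l(\theta_a))\to0$ as $a\to\infty$. This implies convergence in $[-\infty,\infty)$.

(b) We build a ratchet whose wavelength $\lambda$ shrinks along the half-line. Put

$$\beta=\frac1{k-1},\qquad\lambda(\theta)=\theta^{-\beta},\qquad\Phi(\theta)=\frac{\theta^{1+\beta}}{1+\beta},\qquad f(u)=\frac{\frac12(2+\sin u)\sin u-\frac1{24}}{2-\cos u}.$$

The mean $\bar f$ of $f$ over a period is at least $\frac1{12}-\frac1{24}>0$. For $\theta\ge1$ define $l'(\theta)=\kappa f(\Phi(\theta))/\theta$, and extend $l$ to a smooth even function.

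Each differentiation costs at most a factor $\theta^\beta$, so $l$ is $k$-smooth for small $\kappa$. Integration by parts gives $l(\theta)=\kappa\bar f\log\theta+O(1)$, so $l$ is coercive.

Whenever $\theta_t\ge2$ and $\lambda^k\le\eta_t$, use the gradient noise

$$\pm\sqrt{\kappa(2+\sin\Phi)\lambda^k/\eta_t},$$

with a fair sign. Otherwise use none. For small $\kappa$ these estimates are admissible.

Let $\phi(\theta)=\int_0^\theta(2-\cos\Phi)$. Then $\theta\le\phi\le3\theta$, $\phi''=\lambda^{-1}\sin\Phi$ and $\phi'''=O(\lambda^{-2})$. While the noise is on, Taylor's theorem and $\lambda^{k-1}=1/\theta$ give

$$\mathbb E[\phi(\theta_{t+1})-\phi(\theta_t)\mid\theta_t]=\frac{\eta_t}{\theta_t}\Big(\frac\kappa{24}+O(\sqrt{\eta_t})\Big).$$

So, for large $t_0$, the increments of $Y_t=\phi(\theta_t)^2$ have conditional mean in $[c\eta_t,C\eta_t]$. Their conditional variance is at most $C\eta_t\sqrt{Y_t}$.

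Let $S_t=\sum_{1\le u<t+t_0}u^{-\gamma}$. Start at $Y_0=cS_0$, and stop at the first time that $Y_t<cS_t/2$. Before then, $\theta_t\ge c'(t+t_0)^{(1-\gamma)/2}$. The hypothesis on $\gamma$ says exactly that

$$\frac{k}{k-1}\cdot\frac{1-\gamma}2>\gamma .$$

So, for large $t_0$, the noise stays on until the stopping time.

The stopped process has $\mathbb EY_t\le CS_t$. Let $M_t$ be its martingale part. The Hájek–Rényi inequality for martingales gives

$$\mathbb P\Big(\sup_t\frac{|M_t|}{S_t}\ge\frac c2\Big)\le C\sum_t\frac{\eta_t\sqrt{S_t}}{S_{t+1}^2}\le\frac C{\sqrt{S_0}} .$$

This is at most $1/2$ for large $t_0$. Outside this event, $Y_t\ge cS_t+M_t>cS_t/2$ for all $t$, so the process never stops. Then $\theta_t\to\infty$ and $l(\theta_t)\to+\infty$. ∎

### Proofs of corollaries

*Corollary 1.* Take $a=0$ in (1) and use $l(\theta_n)\ge l(\theta_0)$. ∎

*Corollary 2.* Let $n$ be the window length, and work on the event in the proof of Theorem 1, with a small exponent $\varepsilon_1$ in place of $\varepsilon$. Sum (1) over the windows. We have $\eta^{3-2/k}T=1$ and $\eta T/n\le1$. So the mean square of the window velocities $(\theta_{(i+1)n}-\theta_{in})/(\eta n)$ is at most $C\eta^{-2\varepsilon_1}/(\eta T)$.

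By (4), each velocity differs from $-\bar g_i$ by a vector of squared norm at most $\eta^{-\varepsilon_1}/n$. Both $1/(\eta T)$ and $1/n$ have order $T^{-2(k-1)/(3k-2)}$. Take $\varepsilon_1$ small enough. ∎

### Future topics

**Question 1.** Can the factors $\eta^{-\varepsilon}$ in Theorem 1 be replaced by logarithms or constants? Only Lemma 4 loses more than a power of a logarithm in Prop 2.

**Question 2.** How quickly must the dimension grow, as $\eta\to0$, for the exponent to fall from $3-2/k$ to $7/3$? Our example for Theorem 2(b) uses weight-dependent noise to park coordinates at unstable equilibria. We do not know whether additive noise can attain the same exponent on landscapes that are $k$-smooth for every $k$.
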